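# When Adaptive Ensemble Weights Can Be Served Truthfully

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble that pays by marginal contribution, and updates its weights from those measurements, invites contributors to misreport for future weight. We ask which weights honest contributors could receive if the platform were free to compute them from reports and labels in any way. In the pooled-posterior model, with Brier settlement and forecast components that persist over a window, a target is a limit of exactly truthful finite-window rules if and only if it satisfies one explicit inequality. Proportional and softmax weights fail it, and no stake-independent payment repairs them. Scale-free weights can nevertheless be served, however much contributors value weight. For three contributors, the continuous, symmetric, scale-free solutions correspond exactly to projective pseudometrics on a sphere, the objects of Hilbert's fourth problem. Up to mixing with uniform weights, only one depends on marginal contributions alone: *form the triangle whose sides are their square roots, and share weight in proportion to the opposite angles*. For every larger pool, a two-sided cycle lemma gives an explicit rule that ranges from zero for a redundant contributor to one for a lone dissenter. If components may change after every label, a smooth map of the marginals must instead be affine in each contributor's own marginal.

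## 1 Introduction

Leave-one-out settlement makes honest reporting optimal for a contributor who cares only about money. Anonymous (2026), our source, shows that this can fail once contributors also value future serving weight. It takes a weight map as given and tests its *rent gradient*, the first-order gain in weight from a misreport. Its remedies either cap adaptation, which bounds misreporting without removing it, or flatten the map at a known operating point in the infinite-window limit.

A weight map, however, bundles two choices: the weights that honest contributors should receive, and the statistic used to deliver them. We fix the first and free the second. Which targets can then be served truthfully? In particular, can any of them respond to relative contributions at every scale, as proportional weighting does?

**Contributions. An exact test (Sections 2 and 3).** Theorem 1 characterizes the servable targets and constructs the rules that serve them. **Three contributors (Section 4).** Theorem 2 classifies the continuous scale-free solutions. The incentive constraint becomes the triangle inequality, and weights summing to one force great circles to be shortest paths. **Every pool size (Section 5).** Theorem 3 gives a scale-free target that is servable at every stake and uses the full range of weights. **The role of persistence (Section 6).** Theorem 4 shows what is lost when components move freely.

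## 2 Weight targets and the rules that serve them

### 2.1 Components and windows

We use the source's outcome model. There are $n\ge3$ contributors and $K\ge2$ labels. Write $B=\Delta^{K-1}$ for the simplex and $\mathcal T=\{h:\mathbf 1^\top h=0\}$ for its tangent space. Contributor $i$ holds a private component $b_i\in B$, and labels are drawn from the mean $\bar b$. The *offset* of $i$ is $w_i=b_i-\bar b$.

Under leave-one-out Brier settlement, the expected truthful marginal is $\|w_i\|^2/(2(n-1)^2)$. With truthful peers, a misreport by $h$ lowers it by exactly $\|h\|^2/(2n^2)$ (Anonymous, 2026, Section 3.1).

Until Section 6, components *persist*: the profile $b$ is fixed over a window of $m$ independent labels. Each contributor files one report $r_i$ for the window before any of its labels arrives. A *rule* is a measurable map
$$\varphi:B^n\times\{1,\dots,K\}^m\to\Delta^{n-1}$$
from reports and labels to published weights. Let $F(r,q)$ be its expectation when labels have law $q$.

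### 2.2 Truthfulness and servability

A contributor maximizes its expected average settlement plus its *stake* times its expected published weight. Discount factors are absorbed into the stake.

**Definition 1 (Truthful rule).** A rule is *truthful at stake* $\chi\in(0,\infty]$ if, for all $b$, $i$ and $r_i$,
$$F_i\big((r_i,b_{-i}),\bar b\big)\le F_i(b,\bar b)+\gamma\|r_i-b_i\|^2,\qquad \gamma=\frac1{2n^2\chi}.\tag{1}$$

Such a rule is also truthful at all smaller stakes. The case $\chi=\infty$ means truthful at every stake, even without settlement. Over disjoint windows, with delays independent of reports and labels, utility is a sum of one-window terms. Honesty is then a dynamic equilibrium of any rule truthful at every stake.

**Definition 2 (Servable target).** A *target* is a measurable map $G:B^n\to\Delta^{n-1}$. It is *servable at stake* $\chi$ if there are finite-window rules $\varphi^{(1)},\varphi^{(2)},\dots$, each truthful at stake $\chi$, with
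$$\int_{B^n}\mathbb E_{\bar b}\big\|\varphi^{(k)}(b,Y)-G(b)\big\|\,db\longrightarrow0 .$$

Only the weights are approximated. The incentive constraints hold exactly, at every profile.

## 3 Labels reveal a lie but not its author

### 3.1 Theorem 1: the claims inequality

Suppose the reports are $r$ but the labels follow $\bar r+h/n$. Any one contributor could be responsible. If it is $i$, the true profile is $r+h_{[i]}$, meaning $r$ with $h$ added to entry $i$. Call $G_i(r+h_{[i]})$ the *claim* of $i$: the weight that honesty would have earned it in that case. Call $(r,h)$ *admissible* if $r_i$ and $r_i+h$ lie in $B$ for all $i$.

**Theorem 1 (Servable targets).**

*(a) **(Exact test.)** A target $G$ is servable at stake $\chi$ if and only if*
$$\sum_{i}G_i(r+h_{[i]})\ \ge\ 1-n\gamma\|h\|^2\tag{2}$$
*for almost every admissible $(r,h)$. The rules can be chosen so that (1) is strict whenever $r_i\ne b_i$.*

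*(b) **(Conservation law.)** A $C^2$ target is servable at some positive stake if and only if $\operatorname{div}G:=\sum_i\nabla_{b_i}G_i$ vanishes identically.*

*(c) **(Other payments.)** In Definition 2, allow each rule its own bounded measurable payments, depending on reports and labels. If honesty is optimal for each contributor at two different stakes, then still $\operatorname{div}G=0$ in the sense of distributions.*

*Proof kernel.* One unit of weight must be handed out, and no suspect may get more than its claim plus $\gamma\|h\|^2$. Conversely, compute every claim from the empirical label frequencies and normalize. After smoothing, an affine correction removes the finite-sample bias to first order, and a small strict margin absorbs the rest. Full proof: Appendix A. □

**A worked instance.** Three binary forecasters report $(0.6,0.6,0.4)$, and the label probability is $0.5$. The three explanations are $(0.5,0.6,0.4)$, $(0.6,0.5,0.4)$ and $(0.6,0.6,0.3)$. Under weights proportional to marginals, the claims are $0$, $0$ and $2/3$. So whatever rule delivers these weights, in one of the three cases the liar gains at least $1/9$ of the total weight. Its settlement cost is $1/900$.

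### 3.2 Scale-free targets

Call $G$ *scale-free* if $G_i(b)=H\big((w_j)_{j\ne i}\big)$ for one symmetric function $H:\mathcal T^{n-1}\to[0,1]$ satisfying $H(tv)=H(v)$ for $t>0$. This allows dependence on $w_i$, since $w_i=-\sum_{j\ne i}w_j$.

Put $v_j=r_j-\bar r-h/n$. The claim of $i$ is $H(v_{-i})$, and every small $v\in\mathcal T^n$ arises, with $h=-\sum_jv_j$. Shrinking $v$ removes the settlement term from (2). Hence a scale-free target is servable at one positive stake exactly when it is servable at all stakes, and this happens exactly when
$$\Phi(v):=\sum_iH(v_{-i})-1\ \ge\ 0\quad\text{for almost every }v\in\mathcal T^n.\tag{3}$$
Because weights sum to one, $\Phi=0$ when $\sum_jv_j=0$.

**Corollary 1 (Familiar maps).** *Proportional and nonconstant softmax weighting of the marginals are not servable at any positive stake, nor under the payments of Theorem 1(c). Giving all weight to the largest marginal is servable if and only if $K=2$ and $n\le4$.*

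## 4 With three contributors, truthful weights are distances

A *projective pseudometric* is a continuous pseudometric $d$ on the unit sphere of $\mathcal T$ such that $d(u,v)=d(u,x)+d(x,v)$ whenever $x$ lies on a shortest great-circle arc from $u$ to $v$. Describing such distances is the spherical form of Hilbert's fourth problem (see Papadopoulos, 2013).

The four numbers $d(\pm u,\pm x)$ sum both to $2d(u,-u)$ and to $2d(x,-x)$. So all antipodal pairs are at the same distance $\lambda$, the *diameter*. Write $\hat w=w/\|w\|$.

**Theorem 2 (Classification).** *Let $n=3$, and let $G$ be scale-free and continuous wherever all three offsets are nonzero. On that region:*

*(a) **(All solutions.)** $G$ is servable if and only if*
$$G_i=\frac{1-\lambda}{3}+d(\hat w_j,-\hat w_k),\qquad\{i,j,k\}=\{1,2,3\},\tag{4}$$
*for a projective pseudometric $d$ of diameter $\lambda\le1$. Every such $d$ defines a target.*

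*(b) **(The angle rule.)** $G$ is servable and depends only on the three marginals if and only if*
$$G_i=\frac{1-\lambda}{3}+\lambda\,\frac{\theta_i}{\pi}\qquad\text{for some }\lambda\in[0,1],$$
*where $\theta_i$ is the angle opposite side $i$ in the triangle whose sides are the square roots of the marginals.*

*Proof kernel.* Identify a plane of offsets with $\mathbb C$ and average $H$ over linear maps, so that it becomes a function of one complex ratio. The first-order condition for (3) makes this function harmonic. By the minimum principle, equality in (3) spreads from zero-sum triples to all triples surrounding the origin. This removes all dependence on lengths, and (3) becomes the triangle inequality. Full proof: Appendix B. □

For example, marginals in the ratio $1:1:2$ receive $(1/4,1/4,1/2)$ under the pure angle rule, and marginals $1:1:3$ receive $(1/6,1/6,2/3)$. With binary labels the triangle is flat, and the angle rule is winner-take-all.

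## 5 A ballot rule works at every pool size

Call a profile *generic* if no nonempty proper coalition has offsets summing to zero. Draw a uniform unit vector $\xi\in\mathcal T$ and a uniform ordering $j_1,\dots,j_{n-1}$ of the peers of $i$. Let $P_i$ be the probability that the running sums
$$\langle\xi,\,w_{j_1}+\dots+w_{j_k}\rangle,\qquad k=1,\dots,n-1,$$
all have the same sign. Thus $P_i$ measures how often the pool, assembled without $i$, errs on one side throughout. The *ballot rule* is the target
$$G_i=\frac{(n-1)P_i-1}{n-2}\tag{5}$$
on generic profiles. Its values on the remaining null set are immaterial.

**Theorem 3 (Ballot rule).** *For every $n\ge3$ and $K\ge2$, on generic profiles:*

*(a) **(Truthfulness.)** The weights (5) are nonnegative and sum to one. They form a scale-free target that is servable at every stake.*

*(b) **(Contribution is rewarded.)** If $w_i=tw_j$ with $t\ge1$, then $G_i\ge G_j$. Moving $b_i$ further in the direction $w_i$ never lowers $G_i$.*

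*(c) **(Full range.)** If every peer's offset is a negative multiple of $w_i$, then $G_i=1$. Also, $G_i\to0$ on approaching any profile where $w_i=0$ and no nonempty proper set of its peers has zero offset sum.*

*(d) **(Three contributors.)** For $n=3$, (5) is the angle rule $\theta_i/\pi$.*

*Proof kernel.* Seat the contributors in a random circle and form the walk of their projected offsets. With zero total, the walk has a unique minimum, and the two steps adjacent to it give $\sum_iP_i=2$. A lie gives the walk a drift. The drift can destroy one of these two occurrences only by creating another, which is (3). Full proof: Appendix C. □

For example, binary offsets proportional to $(4,1,-2,-3)$ receive weights $(1/2,0,1/4,1/4)$.

## 6 Moving components force affine incentives

Now let the profile change arbitrarily between epochs. Contributors report every epoch and see each label before reporting again. A rule may use all reports and labels in the window. It is truthful if, for every sequence of profiles, no deviation adapted to past labels is profitable.

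Let $X$ be the interior of the convex hull of the attainable vectors $(\|w_i\|^2)_i$. Hold finitely many profiles in turn for equally many epochs, and let $x$ be the time average of that vector. A family of rules *tracks* $\psi:X\to\Delta^{n-1}$ if, for every such schedule with $x\in X$, the expected truthful weights tend to $\psi(x)$ as $m\to\infty$. Define the affine target
$$J_i(b)=\frac1n+\eta\Big(\|w_i\|^2-\frac1n\sum_j\|w_j\|^2\Big).\tag{6}$$

**Theorem 4 (Moving components).**

*(a) If $\psi\in C^2$ is tracked by rules truthful at a positive stake, then $\partial\psi_i/\partial x_i$ is a constant independent of $i$ and $x$. If $\psi$ is invariant under scaling, that constant is zero.*

*(b) For $0\le\eta\le1/(4n^2)$, the window average of*
$$J_i(r_t)+2\eta(n-2)\,\langle r_{i,t}-\bar r_t,\ e_{y_t}-\bar r_t\rangle$$
*is a rule truthful at every stake, for every $m$. Its truthful expectation is the window average of $J_i(b_t)$.*

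Here $e_y$ is the indicator vector of label $y$.

*Proof kernel.* The conservation law must hold in the second half of the window after every history of the first half. Differentiating it with respect to the first half forces the own slopes to be constant. Full proof: Appendix D. □

## 7 Related work, limitations, and conclusion

**Related work.** The model and the farming problem come from Wang (2026) and Anonymous (2026). Conitzer (2009) studies ex post truthful payments for pooled information. A *known* stake can be cancelled by a payment (Boutilier, 2012; Lovén & Tarkoma, 2026), whereas Theorem 1(c) concerns unknown stakes. Truthful expert selection and wagering (Freeman et al., 2020; Komiyama et al., 2025; Luo et al., 2026) elicit each expert's own belief about the label, rather than a component of a pooled one.

The idea behind the necessity of (2) belongs to partnership theory. Theorem 1(b) parallels Holmström's (1982) budget argument, and summing incentive constraints over indistinguishable deviators is due to Legros & Matsushima (1991) and Legros & Matthews (1993). The closest recent work, by Whitmeyer & Zhao (2026), ranks signal structures by the allocations they implement on finite type sets. We add exact finite-window implementation on a continuum of types and, chiefly, the solutions in Theorems 2 and 3.

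Theorem 4(b) is in the spirit of the balanced quadratic mechanisms of Groves & Loeb (1975). Uniqueness for three agents also occurs, under different axioms, in impartial division (de Clippel et al., 2008). The zero-sum case of our counting lemma is the classical cycle lemma (Dvoretzky & Motzkin, 1947; Spitzer, 1956).

**Limitations.** The nonlinear rules need persistent components, and we give no convergence rate. Truthfulness is against unilateral deviations. In this model uniform weights already serve the correct forecast, so our results concern who receives weight and make no accuracy claim. For $n\ge4$, the ballot rule uses the offsets and not only their lengths, and a full classification is open.

**Conclusion.** Truthfulness excludes proportional and softmax weighting, however they are estimated. With persistent components it still permits scale-free, full-range adaptation for every pool of at least three. For exactly three, it determines the continuous scale-free map of the marginals up to one mixing parameter.

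## Reproducibility statement

All proofs are in the appendices. No experiment or machine computation is used.

## Appendix roadmap

| § | Contents | Supports |
|---|---|---|
| A | Finite-window construction; envelope lemma | Theorem 1, Corollary 1 |
| B | Harmonicity; recovery of the metric | Theorem 2 |
| C | Two-sided cycle lemma | Theorem 3 |
| D | Conservation after every history | Theorem 4 |

## A Proofs of Theorem 1 and Corollary 1

**Necessity in (a).** Take a truthful rule and an admissible $(r,h)$, and put $q=\bar r+h/n$. Apply (1) at the true profile $r+h_{[i]}$ with report $r_i$:
$$F_i(r,q)\le F_i(r+h_{[i]},q)+\gamma\|h\|^2 .$$
The left sides sum to one, so $b\mapsto F(b,\bar b)$ satisfies (2). Along a subsequence of the serving rules, these maps converge to $G$ almost everywhere. Hence $G$ satisfies (2) almost everywhere.

**Sufficiency in (a).** Fix $\varepsilon\in(0,1)$.

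*Step 1 (smoothing).* Let $\rho$ be a smooth probability density with compact support in the interior of $B^n$, and set
$$G^\varepsilon(b)=\int G\big((1-\varepsilon)b+\varepsilon z\big)\rho(z)\,dz .$$
This is defined and smooth on $(B')^n$ for some bounded open neighborhood $B'$ of $B$ in its affine hull.

If all $r_i$ and $r_i+h$ lie in $B'$, the pair $((1-\varepsilon)r+\varepsilon z,(1-\varepsilon)h)$ is admissible. By Fubini and continuity, $G^\varepsilon$ satisfies (2) for every such $(r,h)$. Also $G^\varepsilon\to G$ in $L^1(B^n)$ as $\varepsilon\to0$, by the usual approximation with continuous functions.

*Step 2 (a strict margin).* Choose $\eta>0$ in (6) so that $J_i\ge1/(2n)$ on $(B')^n$. At $r+h_{[i]}$ the offsets are $v_j$ for $j\neq i$ and $v_i+h$ for $i$. Since $\sum_jv_j=-h$, we have $\sum_i(\|v_i+h\|^2-\|v_i\|^2)=(n-2)\|h\|^2$. Therefore
$$\sum_iJ_i(r+h_{[i]})=1+\eta(1-\tfrac1n)(n-2)\|h\|^2 .$$
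So $\tilde G=(1-\varepsilon)G^\varepsilon+\varepsilon J$ has coordinates at least $\varepsilon/(2n)$, and satisfies (2) with an extra term $\sigma\|h\|^2$ on the right, for some $\sigma>0$.

*Step 3 (normalized claims).* Take a smooth cutoff $\beta$ with values in $[0,1]$, equal to one on $B$ and compactly supported in $B'$. Put $M=1+2n^2\sigma$. For $r\in B^n$, $q\in B$ and $h=n(q-\bar r)$, define
$$C_i(r,q)=\beta(r_i+h)\,\tilde G_i(r+h_{[i]})+\big(1-\beta(r_i+h)\big)M+\gamma\|h\|^2 .$$
Then $\sum_iC_i\ge1+\sigma\|h\|^2$. Indeed, if some cutoff vanishes, this follows from $\|h\|^2\le2n^2$. Otherwise it follows from Step 2 and $M\ge\tilde G_i$.

The functions $f_i=C_i/\sum_jC_j$ are smooth, sum to one, and are bounded below by some $c>0$. Since $C_i-f_i=f_i(\sum_jC_j-1)$,
$$f(r,\bar r)=\tilde G(r),\qquad f_i(r,q)\le C_i(r,q)-c\sigma\|h\|^2.\tag{7}$$

*Step 4 (finite windows).* Let $\hat q$ be the empirical law of $m$ labels, and put $R_m(r,q)=\mathbb E_qf(r,\hat q)-f(r,q)$.

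Then $R_m$ and its first two $q$-derivatives tend to zero uniformly in $(r,q)$. This is the standard convergence of Bernstein polynomials. Along directions $e_k-e_l$, the first and second derivatives of $\mathbb E_qf(r,\hat q)$ are $m$ and $m(m-1)$ times expected first and second differences of step $1/m$. These converge uniformly by smoothness and Chebyshev's inequality.

Define
$$\varphi(r,y)=f(r,\hat q)-R_m(r,\bar r)-D_qR_m(r,\bar r)[\hat q-\bar r].$$
Its coordinates sum to one, because those of $R_m$ sum to zero. They are positive for large $m$.

The difference $F(r,q)-f(r,q)$ is the remainder of the first-order Taylor expansion of $R_m(r,\cdot)$ at $\bar r$. For large $m$, each of its coordinates is thus at most $c\sigma\|h\|^2/2$ in absolute value. By (7),
$$F(b,\bar b)=\tilde G(b),\qquad F_i(r,q)\le C_i(r,q)-\tfrac12c\sigma\|h\|^2 .$$
For $r=(r_i,b_{-i})$ and $q=\bar b$, we have $h=b_i-r_i$ and $C_i=\tilde G_i(b)+\gamma\|h\|^2$. This proves (1), strictly when $h\neq0$.

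Finally, $\mathbb E_{\bar b}\|\varphi(b,Y)-\tilde G(b)\|\to0$ uniformly as $m\to\infty$. Let $\varepsilon\to0$, choosing $m$ large for each $\varepsilon$. □

**Proof of (b).** Uniformly in $r$,
$$\sum_iG_i(r+h_{[i]})=1+\langle\operatorname{div}G(r),h\rangle+O(\|h\|^2).$$
So (2) holds for some finite $\gamma$ exactly when the linear term vanishes. □

**Lemma A (Two stakes).** *Let components and reports range over $B^L$ for some $L\ge1$. Let the expected payment $T_i(r,q)$ and weight $F_i(r,q)$ be polynomials in $q=\bar b$ with uniformly bounded degree and coefficients. If honesty is optimal at two different stakes, then $F_i(b,\bar b)$ is uniformly Lipschitz in $b_i$, and almost everywhere*
$$\nabla_{b_i}\big[F_i(b,\bar b)\big]=\tfrac1n(\nabla_qF_i)(b,\bar b).$$

*Proof.* This is an envelope argument (Milgrom & Segal, 2002). For either stake $\chi$, the truthful utility equals $\max_{r_i}(T_i+\chi F_i)((r_i,b_{-i}),\bar b)$. It is a maximum of uniformly Lipschitz functions of $b_i$, so it is Lipschitz. At an interior point of differentiability, its gradient equals that of the function touching it from below, namely $\frac1n\nabla_q(T_i+\chi F_i)$. Subtract the statements for the two stakes. □

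**Proof of (c).** Sum Lemma A over $i$. Since $\sum_iF_i\equiv1$, the expected truthful weights of each rule have zero distributional divergence. This property passes to $L^1$ limits. □

**Proof of Corollary 1.** Let $G=\psi(x)$ with $x_j=\|w_j\|^2$. We have $\nabla_{b_i}x_j=2(\delta_{ij}-\frac1n)w_j$ and $\sum_i\partial_j\psi_i=0$, so
$$\operatorname{div}G=2\sum_i(\partial_i\psi_i)\,w_i.\tag{8}$$
At $w=((n-1)u,-u,\dots,-u)$ with $u\neq0$, this equals $2(n-1)(\partial_1\psi_1-\partial_2\psi_2)u$. For proportional weights the difference of slopes is $(\psi_2-\psi_1)/\sum_jx_j$. For $\psi_i\propto e^{\eta x_i}$ it is $\eta(\psi_1-\psi_2)(1-\psi_1-\psi_2)$. Both are nonzero.

For winner-take-all, (3) asks that for almost every $v$, some $i$ has $\|\sum_{j\ne i}v_j\|>\max_{j\ne i}\|v_j\|$.

- If $K=2$ and $n=3$, two of the $v_j$ share a sign, and the third index works.
- If $K=2$ and $n=4$, order $v_1>v_2>v_3>v_4$. When $v_2+v_3>0$, we have $v_1+v_2+v_3>v_1>v_2>|v_3|$, so $i=4$ works. When $v_2+v_3<0$, $i=1$ works by symmetry.
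- Otherwise choose unit vectors $v_1,v_2$ whose sum $u$ has $0<\|u\|<n-2$. They can be equal if $n\ge5$, and nearly opposite if $K\ge3$. Set $v_j=-(1-\varepsilon)u/(n-2)$ for $j\ge3$. Then $\sum_{j\ne i}v_j=\varepsilon u-v_i$ has norm below one for all $i$ and small $\varepsilon>0$, using $\langle u,v_1\rangle=\langle u,v_2\rangle>0$. So (3) fails on an open set. □

## B Proof of Theorem 2

Suppose $d$ is symmetric and $d(u,v)+d(-u,v)=\lambda$ for all unit $u,v$. Then (4) reads $H(u,v)=\frac{1+2\lambda}3-d(\hat u,\hat v)$, and
$$\Phi(v)=d(\hat v_1,-\hat v_3)+d(-\hat v_3,\hat v_2)-d(\hat v_1,\hat v_2).\tag{9}$$

**Sufficiency in (a).** For a projective pseudometric, (9) is nonnegative. It vanishes when $-v_3=v_1+v_2$, since $-\hat v_3$ then lies on a shortest arc from $\hat v_1$ to $\hat v_2$. The weights (4) are nonnegative because $\lambda\le1$. So (4) is a target satisfying (3).

**Necessity in (a) for $K\ge3$.** The function $H$ is continuous on $D=\{(u,v):u,v,u+v\ne0\}$. By (3) and continuity, $\Phi\ge0$ at every triple whose three pairs lie in $D$.

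*Step 1 (one complex variable).* Fix a plane in $\mathcal T$ and identify it with $\mathbb C$. Choose a smooth, compactly supported probability density $\rho$ on the invertible real $2\times2$ matrices, with $\rho(I)>0$ and $\rho(AR)=\rho(A)$ for all rotations $R$. For linearly independent $u,v$, set
$$\bar H(u,v)=\int H(Au,Av)\rho(A)\,dA .$$
The substitution $A\mapsto A[u\ v]$ moves the dependence on $(u,v)$ into the density, so $\bar H$ is smooth. It is invariant under common rotation and scaling. Hence $\bar H(u,v)=U(v/u)$ when $\operatorname{Im}(v/u)>0$, for a smooth real function $U$ on the upper half-plane.

Let $\mathcal S\subset\mathbb C^3$ consist of the triples for which $v_2/v_1$, $v_3/v_2$ and $v_1/v_3$ all lie in the upper half-plane. These are the counterclockwise triangles with the origin in their interior. The set is open. It is connected, being parametrized by three moduli, one argument, and three angles in $(0,\pi)$ summing to $2\pi$. On $\mathcal S$,
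$$\bar\Phi(v):=\int\Phi(Av)\rho(A)\,dA=U(v_2/v_1)+U(v_3/v_2)+U(v_1/v_3)-1\ \ge0,$$
with equality at zero-sum triples.

*Step 2 (harmonicity).* For $\operatorname{Im}z>0$, the triple $(1,z,-1-z)$ lies in $\mathcal S$ and minimizes $\bar\Phi$. Put $\zeta=-1-1/z$. The Wirtinger derivative of $\bar\Phi$ in $v_2$ vanishes there, which gives
$$z\,(\partial U)(z)=\zeta\,(\partial U)(\zeta).$$
Differentiate this identity in $\bar z$, using $d\zeta/dz=z^{-2}$, and multiply by $4z\bar z^2$. With $\Delta$ the Laplacian,
$$|z|^4\,(\Delta U)(z)=-(1+z)\,(\Delta U)(\zeta).$$
Both Laplacians are real and $1+z$ is not, so both vanish. Thus $U$ is harmonic.

*Step 3 (equality spreads).* A harmonic function of a holomorphic function is harmonic. So $\bar\Phi$ is harmonic and nonnegative on the connected set $\mathcal S$, and it vanishes at an interior point. By the minimum principle it vanishes identically.

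The integrand $\Phi(Av)$ is continuous and nonnegative, and $\rho(I)>0$. Hence $\Phi=0$ on $\mathcal S$. The plane was arbitrary and $\Phi$ is symmetric, so $\Phi$ vanishes on every nondegenerate triangle with the origin in its relative interior.

*Step 4 (lengths drop out).* Let $t>0$ with $t\ne1$, and let $u,v$ be linearly independent. Apply Step 3 to $(u,v,-tu-\varepsilon v)$ and let $\varepsilon\downarrow0$:
$$H(u,v)+H(v,-tu)+H(u,-tu)=1 .$$
Letting $v\to u$ gives $H(u,-tu)=\kappa(u):=(1-H(u,u))/2$. Therefore
$$H(v,-tu)=1-\kappa(u)-H(u,v),\tag{10}$$
and this extends to $t=1$ by continuity. The right side does not involve $t$. So on independent pairs, $H$ depends only on the two directions.

For unit vectors, put $H_0(u,v)=H(u,2v)$. This is continuous on all pairs of unit vectors. By density, $H_0$ is symmetric and $H(u,v)=H_0(\hat u,\hat v)$ throughout $D$.

*Step 5 (the metric).* By (10) and continuity, $H_0(u,v)+H_0(-u,v)=1-\kappa(u)$ for all unit $u,v$. The four numbers $H_0(\pm u,\pm v)$ then sum both to $2-2\kappa(u)$ and to $2-2\kappa(v)$. So $\kappa$ is a nonnegative constant.

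Put $d=1-2\kappa-H_0$ and $\lambda=1-3\kappa\le1$. Then $d$ is continuous and symmetric, $d(u,u)=0$, and $d(u,v)+d(-u,v)=\lambda$. Hence (4) and (9) hold.

By (9) and continuity, $\Phi\ge0$ is the triangle inequality, which also gives $d\ge0$. By Step 3, equality holds for points strictly inside arcs shorter than a semicircle. Continuity gives the remaining cases. So $d$ is projective.

**Necessity in (a) for $K=2$.** Identify $\mathcal T$ with $\mathbb R$ and extend $G$ to $\mathbb R^3$ through $H$. Integrate $\sum_iG_i(r+h_{[i]})$ against a nonnegative test function of $r$. By (3), the result is a smooth function of $h$ that is minimal at $0$. So, as distributions, $\sum_i\partial_iG_i=0$ and $\sum_i\partial_i^2G_i\ge0$. Together with $\sum_iG_i=1$, this gives
$$(\partial_1-\partial_2)(\partial_1-\partial_3)G_1=\sum_i(\partial_i-\partial_2)(\partial_i-\partial_3)G_i=\sum_i\partial_i^2G_i\ge0 .$$
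The left side is $\partial_u\partial_vH$ at $(u,v)=(w_2,w_3)$.

A nonnegative distribution is a locally finite measure. By homogeneity, this one gives all dyadic annuli the same mass. That mass must be zero, so $\partial_u\partial_vH=0$ away from the origin.

On each open quadrant write $H=g(\log|u/v|)$. Then $g''=0$, and $g$ is bounded, so it is constant. By symmetry, $H$ has one value $\kappa\geq0$ on the two mixed-sign quadrants. Since weights sum to one, $H=1-2\kappa$ on the other two. Applying (3) to positive triples gives $\kappa\le1/3$. This is (4) with $\lambda=1-3\kappa$.

**Proof of (b).** If $G$ depends only on the marginals, then $d(u,v)$ depends only on the angle $\angle(u,v)$. For $K\ge3$, additivity along arcs and continuity give $d=\lambda\angle/\pi$. For $K=2$ this formula is automatic. The offsets sum to zero, so they form a triangle, and its angle opposite $w_i$ is $\angle(w_j,-w_k)$. Its side lengths are proportional to the square roots of the marginals. Conversely, $\lambda\angle/\pi$ is projective, and a triangle's sides determine its angles. □

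## C Proof of Theorem 3

For a list of reals, let $p$ denote the probability that a uniformly random ordering has all its running sums of one strict sign.

**Lemma C (Two-sided cycle lemma).** *Suppose no nonempty proper subcollection of $a_1,\dots,a_n$ sums to zero. Then $p(a_{-i})\ge1/(n-1)$ for each $i$, and*
$$\sum_ip(a_{-i})\ge2,$$
*with equality if $s:=\sum_ia_i=0$.*

*Proof.* Arrange the numbers in a circle and index them periodically. Define two counts over one period:

- $N_+$ counts the $i$ with $a_{i+1}+\dots+a_{i+k}>0$ for all $1\le k<n$.
- $N_-$ counts the $i$ with $a_{i-1}+\dots+a_{i-k}<0$ for all $1\le k<n$.

In a uniformly random circle, the other numbers appear in uniform order when read from a given one in either direction. So $\mathbb E[N_++N_-]=\sum_ip(a_{-i})$. It suffices to show that $N_++N_-\ge2$ in every circle, with equality if $s=0$.

Negating the numbers and reversing the circle swaps the counts, so assume $s\ge0$. Define $S_t$ for $t\in\mathbb Z$ by $S_0=0$ and $S_t-S_{t-1}=a_t$. Then $S_{t+n}=S_t+s$, and values at distinct indices less than $n$ apart differ.

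*Case $s=0$.* The walk has one minimizer per period. Index $i$ is counted by $N_+$ exactly when $i$ is a minimizer, and by $N_-$ exactly when $i-1$ is. So $N_+=N_-=1$.

*Case $s>0$.* Call $t$ a *record* if $S_u>S_t$ for all $u>t$. Records recur with period $n$, and each is counted by $N_+$.

For any $t$, the last minimizer of $S$ on $\{u>t\}$ is a record. It lies in $(t,t+n]$, because $S_{u+n}>S_u$. So there is at least one record per period. If there are two, we are done.

Otherwise let $t$ be a record. The last minimizer on $\{u>t\}$ must then be $t+n$. Hence $S_{t+n}-S_{t+n-k}<0$ for $1\le k<n$, so $N_-$ counts the index $t+n+1$. Again $N_++N_-\ge2$.

Finally, the $n-1$ numbers $a_{-i}$ have a nonzero total, which we may take positive by negation. Any circle of them has a record, and hence a rotation with all running sums positive. So $p(a_{-i})\ge1/(n-1)$. □

**Proof of (a).** The ballot rule is scale-free, with
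$$H(v_{-i})=\frac{(n-1)\,\mathbb E_\xi\,p\big((\langle\xi,v_j\rangle)_{j\ne i}\big)-1}{n-2}.$$
If no nonempty proper subcollection of $v$ sums to zero, Lemma C applies for almost every $\xi$. It gives $H(v_{-i})\ge0$ and
$$\sum_iH(v_{-i})\ge\frac{2(n-1)-n}{n-2}=1,$$
with equality when $\sum_jv_j=0$. So (5) is a target satisfying (3), and Theorem 1 applies with $\gamma=0$.

**Proof of (b).** Write $a_l=\langle\xi,w_l\rangle$, and choose the sign of $\xi$ so that $a_i>0$. The peers of $i$ sum to $-a_i$, so an ordering counts toward $P_i$ exactly when all its running sums are negative.

If $a_i\ge a_j>0$, take an ordering that counts for $j$ and replace $a_i$ by $a_j$. No running sum rises, so the new ordering counts for $i$. Thus $P_i\ge P_j$.

Replacing $b_i$ by $b_i+tw_i$ with $t>0$ lowers every peer's projected offset by $ta_i/n$. Every ordering that counted still counts.

**Proof of (c).** If all peers' offsets are negative multiples of $w_i$, every ordering counts and $G_i=1$.

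For the limit, fix $\xi$ outside a null set. Near the limiting profile, every nonempty proper set of peers has a projected sum larger than $|a_i|$ in absolute value. Suppose two rotations of one circle of peers both counted. They would cut it into two arcs whose sums share a sign and add to $-a_i$, which is impossible. So $p(a_{-i})=1/(n-1)$, and dominated convergence gives $G_i\to0$.

**Proof of (d).** For two peers, $p=1$ if their projections share a sign, and $p=1/2$ otherwise. So $G_i=2P_i-1$ is the probability that they share a sign, namely $1-\angle(w_j,w_k)/\pi=\theta_i/\pi$. □

## D Proof of Theorem 4

**Proof of (a).** Split the window into $2L$ equal blocks. Let $b$ collect the first $L$ block profiles and $b'$ the last $L$, all interior. Let $y$ be the labels of the first half, and $P_q(y)$ their probability under block laws $q$.

Let $V_i(b,y,b')$ be the expected weight of $i$ after reports $b$ and labels $y$, when the second half is played truthfully. The expected truthful weight is $W_i=\sum_yP_{\bar b}(y)V_i(b,y,b')$.

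*Step 1 (two identities).* Honesty is optimal at the given stake, and also at stake zero by Brier settlement. So Lemma A applies to deviations that are constant on blocks.

Every $y$ has positive probability, and a contributor may deviate after that history alone. Applying the lemma to the second half and summing over $i$ gives $\sum_i\nabla_{b_i'}V_i=0$ for every $y$. Applying it to the first half gives
$$\nabla_{b_i}W_i=\tfrac1n\sum_yV_i(b,y,b')\,\nabla_qP_q(y)\big|_{q=\bar b}.$$
Since $\sum_iV_i=1$ and $\sum_yP_q(y)=1$, we obtain, as distributions,
$$\sum_i\nabla_{b_i}W_i=0,\qquad\sum_i\nabla_{b_i}\otimes\nabla_{b_i'}W_i=0.\tag{11}$$
By bounded convergence, (11) also holds for $W=\psi(x)$ wherever $x\in X$. Here $x_j=(\|w_j\|^2+\|w_j'\|^2)/(2L)$, with stacked offsets $w_j,w_j'\in\mathcal T^L$.

*Step 2 (equal slopes).* Take $L\ge n$ and $b'=b$, chosen so that the only linear relation among the $w_i$ is $\sum_iw_i=0$. As $L$ and $b$ vary, the resulting points $x$ are dense in $X$.

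As in (8), the first identity gives $\sum_i(\partial_i\psi_i)w_i=0$. So the slopes $\partial_i\psi_i$ agree at these points. By continuity they equal one function $g$ on $X$.

*Step 3 (constant slope).* The second identity reads
$$0=\sum_{i,j,l}(\partial_j\partial_l\psi_i)\big(\delta_{ij}-\tfrac1n\big)\big(\delta_{il}-\tfrac1n\big)\,w_j\otimes w_l'=\sum_i(\partial_ig)\,w_i\otimes w_i' .$$
The terms with one factor $1/n$ vanish because $\partial_i\psi_i=g$ and the offsets sum to zero. The term with $1/n^2$ vanishes because $\sum_i\psi_i=1$.

At the points of Step 2, for $i\ne j$, some linear functional is $1$ on $w_i$, $-1$ on $w_j$ and $0$ on the other offsets. Applying it to both tensor factors gives $\partial_ig+\partial_jg=0$. As $n\ge3$, this forces $\nabla g=0$ on a dense set, so $g$ is constant on the convex set $X$.

If $\psi$ is invariant under scaling, then $g$ is homogeneous of degree $-1$, so $g=0$.

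**Proof of (b).** In each epoch the displayed weights sum to one. Each is at least $1/n-2\eta-4\eta(n-2)\ge0$. The inner-product term has mean zero under truthful reports.

Condition on the past and let $r_i=b_i+h$. The term $J_i$ changes by
$$\eta(1-\tfrac2n)\big[2\langle w_i,h\rangle+(1-\tfrac1n)\|h\|^2\big].$$
The mean of the inner-product term changes by
$$-\eta(1-\tfrac2n)\big[2\langle w_i,h\rangle+2(1-\tfrac1n)\|h\|^2\big].$$
The total is $-\eta(1-\frac2n)(1-\frac1n)\|h\|^2\le0$, and expected settlement also falls. Summing over epochs shows that no adapted deviation is profitable at any stake. □
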